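# Limits on the coherence of evolutionary cycles in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how narrow a line in the stationary power spectrum of a population of $N$ players can be. The number of strategies $M$ and the uniform mutation rate $u>0$ are fixed, but the game may depend on $N$. For three strategies we prove that the quality factor of any line is $O(N)$. This holds uniformly over games for the Moran, linear Moran, local and Fermi processes, and for all update rules which are Lipschitz and bounded above and below. For $M\ge4$ we prove the bound $O(N^{M/2})$ for the same rules, with the exception of the Fermi process. Counting states gives only $O(N^{M-1})$. If $u<1/M$, specially designed $N$-dependent Lipschitz rules attain the first bound, and attain the second up to logarithms. Finally, for $M\ge8$ we construct $N$-dependent payoff matrices for which the Fermi process has an observable with quality factor at least of order $N^{1+(\lfloor M/4\rfloor-1)/7}$.

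## I. Introduction

A finite population keeps time imperfectly. The randomness of births and deaths can sustain oscillations which deterministic equations would damp [1], but it also makes their phase wander. In evolutionary game theory such oscillations are found in the rock-paper-scissors game [2] and in the iterated prisoner's dilemma, where co-operation and defection alternate [3,4].

Bladon, Galla and McKane [5] calculated the power spectra of these cycles by a system-size expansion. They treated a general class of update rules, and compared four of them on games with three and four strategies. In their approximation the spectral line narrows to a delta-function as the game is tuned to a Hopf bifurcation. This cannot happen at finite $N$. It is therefore natural to ask how large the quality factor $Q$, the ratio of frequency to line width, can be made by choosing the game and the rule.

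For a fixed limit cycle, weak-noise theory gives $Q\propto N$ [6,7], with a coefficient that depends on the model. Bounds valid for all models have a different form. The eigenvalue theorem of Dmitriev and Dynkin [8] limits coherence by the number of states, here of order $N^{M-1}$. Recent bounds on spectral peaks [9] and on simultaneous rhythms [10] also use the number of states. Barato and Seifert [11] conjectured a bound in terms of the largest cycle affinity, and Ohga, Ito and Kolchinsky [12] proved it by comparing the area and perimeter of polygons traced out by an observable. Both of our upper bounds use that idea. The affinity bound does not itself answer the question, because cycles in the state space of a population can be very long.

The purpose of this paper is to find the correct powers of $N$. For Lipschitz rules with $u<1/M$ the optimal exponent is $1$ for three strategies and $M/2$ for $M\ge4$. The two cases considered in [5] thus differ: a fourth strategy raises the best possible quality factor from $N$ to $N^2$, up to a logarithm.

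Our examples work by frequency division, a classical principle [13]. Counters and clocks have also been built in population protocols and reaction networks [14,15], where the interactions can be prescribed freely. Here every replacement is subject to mutation.

Section II defines the model and the quality factor. Three strategies are treated in Sec. III, and four or more in Sec. IV. In Sec. V we construct matrix games for the Fermi process, and Sec. VI lists what remains open. Two technical steps are given in the appendices.

## II. Model and definitions

### A. Microscopic dynamics

The state is $n=(n_1,\dots,n_M)$ with $\sum_i n_i=N$, and $x=n/N$. We fix $0<u\le1/M$, put $\mu=Mu$, and use the mutation matrix $q_{kj}=u+(1-\mu)\delta_{kj}$. Following [5], with time measured in generations, the jump $n\to n-e_i+e_j$ has rate

$$
R=n_i\sum_k x_k\,g_{ki}(n)\,q_{kj}=n_i\,d_i\,b_{ij},\qquad d_i=\sum_kx_kg_{ki}.\tag{1}
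$$

Here $d_i$ is the death rate of a player of type $i$, and $b_{ij}\ge u$ is the probability that the replacement has type $j$. States connected by a jump are called neighbors.

A game with payoff matrix $a$ gives the fitnesses $f_i=(\sum_ja_{ij}n_j-a_{ii})/(N-1)$, with mean $\phi=\sum_ix_if_i$. The selection strength and background fitness are absorbed into $a$. The four *standard rules* are:

| Process | $g_{ki}$ |
|---|---|
| Moran (with all $a_{ij}>0$) | $f_k/(2\phi)$ |
| Linear Moran | $\frac12[1+(f_k-\phi)/\Delta]$ |
| Local | $\frac12[1+(f_k-f_i)/\Delta]$ |
| Fermi | $\frac12[1+\tanh\frac12(f_k-f_i)]$ |

In each case $\Delta$ is the largest possible modulus of the difference it divides. All four rules have $x_i/2\le d_i\le1$.

We call a general rule *Lipschitz* if $\Lambda^{-1}\le g_{ki}\le\Lambda$ and $g_{ki}$ differs by at most $\Lambda/N$ between neighbors, with $\Lambda$ independent of $N$. In [5], $g$ is written as a function of the fitness vector. This is no restriction when the fitnesses determine the state.

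Throughout, $N$ is large. Unless stated otherwise, positive constants $c$ and $C$ depend only on $M$, $u$ and $\Lambda$.

### B. The quality factor

The process $X_t$ is irreducible, and we denote its stationary distribution by $\pi$. The normalized stationary autocorrelation of a non-constant real observable $F(n)$ is $\int e^{i\nu t}dS_F(\nu)$, where the power spectrum $S_F$ is a symmetric probability measure. We define

$$
Q(F)=\sup\Big\{\frac{\omega}{\Gamma}:\ S_F\big(\big||\nu|-\omega\big|\le\Gamma\big)\ge\tfrac12\Big\},\qquad Q_*=\sup_FQ(F).
$$

For a narrow Lorentzian line, $\Gamma$ is the usual half-width.

### C. Spectral lines and approximate eigenfunctions

Let $L$ be the generator and $P_t=e^{tL}$. We use the inner product $\langle\psi,\chi\rangle=\sum\pi\bar\psi\chi$, and write $A=(L-L^\dagger)/2$. With the fluxes $W(n,n')=\pi(n)R(n,n')$ and the notation $z\wedge z'=\operatorname{Im}(\bar zz')$, stationarity gives

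$$
\begin{aligned}
\mathcal E(\psi):=-\operatorname{Re}\langle\psi,L\psi\rangle&=\tfrac12\sum W(n,n')|\psi(n')-\psi(n)|^2,\\
\operatorname{Im}\langle\psi,L\psi\rangle&=\sum W(n,n')\,\psi(n)\wedge\psi(n').
\end{aligned}\tag{2}
$$

Spectral lines correspond to solutions of

$$
\|\psi\|=1,\qquad\|(L-i\omega)\psi\|\le\Gamma.\tag{3}
$$

Such a solution has $\mathcal E(\psi)\le\Gamma$ and $\operatorname{Im}\langle\psi,L\psi\rangle\ge\omega-\Gamma$.

**Lemma 1.** *(a) If half the power of $F$ lies within $\Gamma$ of $\pm\omega$, then (3) has a solution with $9\Gamma$ in place of $\Gamma$.*

*(b) Suppose that $\psi$ satisfies (3), or that $\|\psi\|=1$, $\mathcal E(\psi)\le\Gamma$ and $\|(A-i\omega)\psi\|\le\Gamma$. Then 99% of the power of $\psi(X_t)$ lies within $C\Gamma$ of $\omega$, and $Q_*\ge\omega/(C\Gamma)$.*

*Proof.* (a) Give $F$ zero mean and unit variance, and set $\psi_0=\Gamma(\Gamma+i\omega-L)^{-1}F$. Then

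$$
\|\psi_0\|\ge\operatorname{Re}\langle F,\psi_0\rangle=\int\frac{\Gamma^2\,dS_F(\nu)}{\Gamma^2+(\nu-\omega)^2}\ge\frac18 .
$$

Since $(L-i\omega)\psi_0=\Gamma(\psi_0-F)$, we may take $\psi=\psi_0/\|\psi_0\|$.

(b) Let $G(t)=e^{-i\omega t}\langle\psi,P_t\psi\rangle$. Under either hypothesis $|G'(t)|\le\Gamma+[\Gamma\mathcal E(P_t\psi)]^{1/2}$. As $\int_0^\infty\mathcal E(P_t\psi)\,dt\le\frac12$, we have $|1-G(t)|\le\Gamma t+\sqrt{\Gamma t}$. By the truncation inequality for characteristic functions, the power at distance more than $2/T$ from $\omega$ is at most $(2/T)\int_0^T|1-G|\,dt$. Taking $\Gamma T$ to be a small constant proves the first claim.

If $\omega>C\Gamma$, then $|\mathbb E\psi|^2\le0.01$. One of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ therefore has variance at least $0.49$, of which at most $0.01$ lies outside the bands around $\pm\omega$. If $\omega\le C\Gamma$, use the trivial bound $Q_*\ge1$. ∎

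We will often use the fact that a closed polygon in the complex plane satisfies

$$
\Big|\sum_lz_l\wedge z_{l+1}\Big|\le\Big(\sum_l|z_{l+1}-z_l|\Big)^2,\tag{4}
$$

as is seen by placing the origin at a vertex. A non-negative divergence-free flow on a finite graph is a non-negative combination of simple directed cycles. Applying this to $W$, and then using (2), (4) and the Cauchy-Schwarz inequality, recovers the state-counting bound

$$
Q_*\le CN^{M-1}.\tag{5}
$$

All our upper bounds are proved for solutions of (3). They therefore also bound $|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|$ for every non-zero eigenvalue $\lambda$ of the master equation.

## III. Three strategies

**Theorem 1.** *Let $M=3$. For every Lipschitz rule, and for each standard rule with any game, $Q_*\le CN$. For the standard rules $C$ depends only on $u$.*

By Lemma 1(a) it suffices to show that $|\operatorname{Im}\langle\psi,L\psi\rangle|\le CN\mathcal E(\psi)$ for all $\psi$. The states form a planar triangular lattice. Its faces can have affinities of order one, so summing affinities over faces is not sufficient. We first remove the circulation on the scale of the lattice.

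### A. Removing the local circulation

Every edge belongs to exactly one upward triangle $\{m+e_1,m+e_2,m+e_3\}$, where $\sum_im_i=N-1$. Fix such a triangle, and evaluate $\alpha_i=\pi n_id_i$ and $b_{ij}$ at the vertex $m+e_i$. The flux from vertex $i$ to vertex $j$ is $W_{ij}=\alpha_ib_{ij}$.

Let $\rho$ be the stationary distribution of the $3\times3$ stochastic matrix $b$, so that $\rho_i\ge u$, and put $h_i=\alpha_i/\rho_i$. The net outflow from vertex $i$ within the triangle is

$$
o_i=\sum_j\rho_jb_{ji}(h_i-h_j),\qquad u^2\le\rho_jb_{ji}\le1.
$$

Label the vertices so that $h_1\ge h_2\ge h_3$. Then $o_1\ge0\ge o_3$ and $|o_i|\le h_1-h_3$. We define a flow $J$ with the same outflows:

- If $o_2\ge0$, send $o_1$ from 1 to 3 and $o_2$ from 2 to 3. In this case $h_1-h_2\le u^{-2}(h_2-h_3)$.
- If $o_2<0$, send $-o_2$ from 1 to 2 and $-o_3$ from 1 to 3. In this case $h_2-h_3\le u^{-2}(h_1-h_2)$.

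Since $W_{ij}\ge u^2h_i$, every edge which carries positive flow satisfies

$$
J_{ij}\le2u^{-2}(h_i-h_j)\le2u^{-4}W_{ij}\,\ell_{ij},\qquad\ell_{ij}=\ln(h_i/h_j)>0.\tag{6}
$$

The true net current differs from $J$ by a circulation around the triangle. Its strength is at most $\max_i\alpha_i$, because $J$ leaves one edge unused. If $i$ is the maximizing vertex, the circulation contributes at most $\frac12\alpha_i\sum_j|\psi_j-\psi_i|^2$ in modulus to $\operatorname{Im}\langle\psi,L\psi\rangle$. Summed over all triangles, this is at most $\mathcal E(\psi)/u$.

The flow $J$ on the whole lattice is divergence-free, so we can decompose it into simple cycles. Equation (4) bounds the contribution of a cycle of unit weight by $(\sum\ell)(\sum|\Delta\psi|^2/\ell)$, where the sums run over its edges. Using (6),

$$
|\operatorname{Im}\langle\psi,L\psi\rangle|\le\big(u^{-1}+4u^{-4}\ell_{\max}\big)\mathcal E(\psi),\tag{7}
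$$

where $\ell_{\max}$ is the largest sum of $\ell$ around a simple cycle.

### B. The sum around a cycle

For $n=m+e_i$ we have $n_i=n!/m!$, where $n!=\prod_kn_k!$. The factors $\pi n_i$ in $h_i$ therefore cancel around any cycle, and we may replace $h_i$ by $d_i/\rho_i$. The sum around a simple cycle equals the sum of the circulations around the faces it encloses. Upward faces contribute zero.

A downward face has vertices $p+e_i+e_j$ with $i\ne j$, where $\sum_ip_i=N-2$. Its edges lie in the three upward triangles $m=p+e_k$. For each $i$, the term $\ln(d_i/\rho_i)$ occurs twice in the circulation, with opposite signs: once for $m=p+e_j$ and once for $m=p+e_k$, where $\{i,j,k\}=\{1,2,3\}$. The two values of $d_i$ are taken at neighbors *with the same $n_i$*.

Moreover, $\ln\rho_i$ is a Lipschitz function of $b$ on the stochastic matrices with entries at least $u$. Hence

$$
\ell_{\max}\le C\sum_{i,j}\sum_{\text{edges}}|\Delta b_{ij}|+\sum_i\ \sum_{\text{edges with }n_i\text{ fixed}}|\Delta\ln d_i|,\tag{8}
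$$

where only states with $n_i\ge1$ enter. For a Lipschitz rule there are $O(N^2)$ terms, each $O(1/N)$.

For a standard rule, restrict $b_{ij}$ or $d_i$ to a lattice line. The result is a ratio of functions $\sum_lp_l(t)e^{\lambda_lt}$, with real exponents, a bounded number of terms, and polynomials $p_l$ of bounded degree. A non-zero function of this form has a bounded number of real zeros, whatever its coefficients [16]. Applying this to the denominator and to the numerator of the derivative shows that $b_{ij}$ and $d_i$ have a bounded number of monotone runs on each line.

Each of the $O(N)$ lines thus contributes $O(1)$ to the first sum in (8). Since $x_i/2\le d_i\le1$, the second sum is at most $C\sum_{l=1}^N\ln(2N/l)=O(N)$. So $\ell_{\max}\le CN$ in all cases, and (7) proves Theorem 1. ∎

## IV. Four or more strategies

### A. The upper bound

**Theorem 2.** *For every Lipschitz rule, and for the Moran, linear Moran and local processes with any game, $Q_*\le CN^{M/2}$.*

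The reason is that demographic noise blurs the state over a distance $\sqrt N$ in one generation. Only about $N^{(M-1)/2}$ states remain distinguishable, and we apply state counting to these.

*Proof.* We use two properties of the rates.

1. Everywhere, $cx_i\le d_i\le C$.
2. On any region $\min_kx_k\ge\delta>0$, the rates (1) are at least $c_\delta N$ and differ by at most $C_\delta$ between neighbors.

Only the last assertion needs comment. In the Moran process a jump within this region changes each $f_k$ by a factor $1+O(1/(\delta N))$, because the payoffs are positive. In the linear Moran and local processes, $g_{ki}$ is a polynomial in $x$ of degree at most two which is bounded by one on the lattice. Its gradient on the simplex is therefore bounded independently of the game.

*Reduction to few values.* By property 1 and $b_{ij}\ge u$, we have $Lx_j\ge c-Cx_j$. The martingale part of $x_j$ has variance $O(1/N)$ per unit time. Hence there is a $\delta>0$ such that, from any initial state, $X_1$ lies in the bulk $\{\min_kx_k\ge\delta\}$ with probability at least $\frac12$.

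Divide the bulk into $K\le CN^{(M-1)/2}$ cells, such that two states in one cell differ by at most $\sqrt N$ jumps. Appendix A gives a constant $\tau>0$ such that, for $n,n'$ in one cell and any set $S$,

$$
\mathbb P_n(X_\tau\in S)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{n'}(X_\tau\in S)\ge c.\tag{9}
$$

Let $\psi$ satisfy (3). Then $\|P_t\psi-e^{i\omega t}\psi\|\le\Gamma t$, so that in the stationary state

$$
\mathbb E|\psi(X_t)-e^{i\omega t}\psi(X_0)|^2\le2\Gamma t.\tag{10}
$$

Put $v(n)=\mathbb E_n|e^{-i\omega\tau}\psi(X_\tau)-\psi(n)|^2$. By Markov's inequality, (9) applies to the set $S$ on which $|e^{-i\omega\tau}\psi-\psi(n)|^2\le2v(n)$. Some point of $S$ must then satisfy $|e^{-i\omega\tau}\psi-\psi(n')|^2\le v(n')/c$. It follows that

$$
|\psi(n)-\psi(n')|^2\le C[v(n)+v(n')].
$$

Choose a minimizer of $v$ in each cell, and let $Z$ be the set of values of $\psi$ at these states. In the bulk, $\operatorname{dist}(\psi,Z)^2\le Cv$. Since any state $n$ reaches the bulk at time one with probability at least $\frac12$,

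$$
\operatorname{dist}(e^{i\omega}\psi(n),Z)^2\le4\,\mathbb E_n\big[|e^{i\omega}\psi(n)-\psi(X_1)|^2+Cv(X_1)\big].
$$

Averaging over $\pi$ and using (10), we obtain a function $\tilde\psi$ with at most $K$ values such that $e=\psi-\tilde\psi$ has $\|e\|^2\le C\Gamma$.

*Area at a finite lag.* For a lag $s$ and any function $\chi$, define in the stationary state

$$
\mathcal A(\chi)=\mathbb E[\chi(X_0)\wedge\chi(X_s)],\qquad\mathcal D(\chi)=\mathbb E|\chi(X_s)-\chi(X_0)|^2.
$$

The joint law of $\tilde\psi(X_0)$ and $\tilde\psi(X_s)$ has equal marginals, so it is a divergence-free flow on at most $K$ points. By (4), $|\mathcal A(\tilde\psi)|\le K\mathcal D(\tilde\psi)$. With subscripts denoting times, stationarity also gives

$$
\mathcal A(\psi)-\mathcal A(\tilde\psi)=\mathbb E[e_0\wedge(\psi_s-\psi_0)]+\mathbb E[(\tilde\psi_0-\tilde\psi_s)\wedge e_s].
$$

By (10), each of $\mathcal D(\psi)$, $\mathcal D(\tilde\psi)$ and $\|e\|^2$ is at most $C(\omega^2s^2+\Gamma s+\Gamma)$. On the other hand, $\mathcal A(\psi)\ge\sin\omega s-\Gamma s$. Thus for $\omega s\le1$ and some $C_1\ge1$,

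$$
\tfrac12\omega s\le C_1K(\omega^2s^2+\Gamma s+\Gamma).
$$

Choose $\omega s=1/(4C_1K)$. Then either $\omega\le CK\Gamma$ or $\Gamma\ge c/K^2$. The total jump rate is $O(N)$, so the Cauchy-Schwarz inequality gives $\|L\psi\|^2\le CN\mathcal E(\psi)$, and hence $\omega\le\Gamma+\sqrt{CN\Gamma}$. In either case,

$$
\omega/\Gamma\le CK\sqrt N\le CN^{M/2}.\qquad∎
$$

### B. A rule which attains the exponent

**Theorem 3.** *Let $M\ge3$ and $u<1/M$. For every large $N$ there is a Lipschitz rule, with $\Lambda$ depending only on $M$ and $u$, for which the concentration $x_1$ satisfies*

$$
Q(x_1)\ge cN\quad(M=3),\qquad Q(x_1)\ge\frac{cN^{M/2}}{(\ln N)^{(M-2)/2}}\quad(M\ge4).
$$

The population will circulate in a solid torus whose cross-section contains $K$ potential wells. On each lap every well moves to the position of the next, so the motion repeats only after $K$ laps. We prescribe the stationary distribution and current first, and then read off the rule.

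#### 1. The wells

Use the first $M-1$ concentrations as coordinates, measured from the center of the simplex. Let $(r,\theta)$ be polar coordinates for the last two. Let $y\in\mathbb R^{M-2}$ consist of the others, followed by $r^2/2$. The volume element is then $d\theta\,dy$. Fix a small $\rho>0$ and a cube $\mathcal Y$, such that a neighborhood of the solid torus $y\in\mathcal Y$ lies in the ball of radius $\rho$ and away from $r=0$. Set

$$
h=(4M\ln N/N)^{1/2}.
$$

For $M\ge4$, place a grid of spacing $6h$ in $\mathcal Y$, at distance at least $3h$ from the boundary. Give it an even number $s$ of points per side, with $s$ of order $1/h$, and put $K=s^{M-2}$.

Ordering the coordinates other than $y_1$ along a snake path exhibits a spanning rectangular subgrid, whose $s$ rows are indexed by $y_1$. Travel up its left half, row by row in alternating directions, and return down its right half in the mirror image. This is a closed tour $z_1,\dots,z_K$ of the grid. Define

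$$
\gamma(2\pi l+\theta)=z_l+\beta(\theta)(z_{l+1}-z_l),\qquad0\le\theta\le2\pi,
$$

where the fixed smooth function $\beta$ rises from 0 to 1 and is constant near both ends. Distinct edges of the tour are disjoint or consecutive. So for each $\theta$ the $K$ points $\gamma(\Theta)$, with $\Theta\equiv\theta \pmod{2\pi}$, are at least $6h/\sqrt2>4h$ apart.

For $M=3$, take $K=1$ and let $\gamma$ be constant, at the center of $\mathcal Y$.

Let $V_0\le0$ be smooth, supported in the unit ball, and equal to $-1$ near the origin. For $M\ge4$ and a vector $a$, put

$$
Z_a^i(y)=\frac1{M-3}\sum_j\partial_j\big[\chi_0(y)(a_iy_j-a_jy_i)\big].
$$

Here $\chi_0$ is smooth, equals one on the unit ball and vanishes outside radius two. The field $Z_a$ is divergence-free and equals $a$ on the unit ball. For $M=3$ put $Z=0$. Now define

$$
V=h^2\sum_{\Theta\equiv\theta}V_0\Big(\frac{y-\gamma(\Theta)}h\Big),\qquad
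v=\kappa\Big(\chi_1(y),\ \sum_{\Theta\equiv\theta}Z_{\gamma'(\Theta)}\Big(\frac{y-\gamma(\Theta)}h\Big)\Big).
$$

The components of $v$ refer to $(\theta,y)$, and $\kappa>0$ is a small constant. The fixed cutoff $\chi_1$ equals one near $\mathcal Y$, and keeps the support of $v$ within the neighborhood chosen above.

The field $v$ is divergence-free and carries the wells rigidly, so $v\cdot\nabla V=0$. Hence $e^{-NV}v$ is divergence-free. Since $\gamma'$ and $\gamma''$ are $O(h)$, we have $\nabla V=O(h)$, while $\nabla^2V$ and $\nabla v$ are bounded independently of $N$.

#### 2. The rates

The neutral rates $R^0$, given by $g=\frac12$, satisfy detailed balance with

$$
\pi_0(n)\propto\prod_j\prod_{l=0}^{n_j-1}\frac{u+(1-\mu)l/N}{l+1}.
$$

Normalize $\pi_0$ to have maximum one. The maximum is attained where the $n_j$ are as equal as possible. Within radius $2\rho$, the function $U=-\ln\pi_0$ is $O(N\rho^2)$, with first differences $O(\rho)$ and second differences $O(1/N)$.

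Let $0\le\chi\le1$ be a smooth cutoff which equals one within radius $\rho$, vanishes beyond $2\rho$, and has gradient $O(1/\rho)$. Put

$$
H=\chi U-NV,\qquad p=\pi_0e^H,\qquad R^s(n,n')=R^0(n,n')\,e^{[H(n')-H(n)]/2}.
$$

The rates $R^s$ satisfy detailed balance with $p$, and $p=e^{-NV}$ on the support of $v$.

Surround each lattice point by a cube of side $1/N$. For a positive or negative coordinate step $e$, let $J(n,n+e)$ be $N$ times the average of $e^{-NV}v\cdot e$ over the common face. Then $J$ is antisymmetric, and by Gauss's theorem it is exactly divergence-free. The rates $R^s+J/(2p)$ therefore preserve $p$, and their antisymmetric part is

$$
\frac{J(n,n+e)}{2p(n)}=\frac N2\Big\langle e^{-N[V(x+\xi/N)-V(x)]}\,v(x+\xi/N)\cdot e\Big\rangle_\xi,
$$

where $\xi$ runs over a face of the unit cube. The average equals $v(x)\cdot e+O(h)$. It is uniformly Lipschitz in $x$, because $\nabla^2V$ is bounded.

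Where $\chi_1=1$, it follows that $A\theta=\kappa+O(h)$, and this function is also uniformly Lipschitz. We remove the error by a change of time. Divide all rates out of $n$ by

$$
\lambda(n)=1+\chi_2(y)\,(A\theta/\kappa-1),
$$

where the cutoff $\chi_2$ equals one on $\mathcal Y$ and is supported where $\chi_1=1$. The new process has $\pi\propto p\lambda$, and it satisfies $A\theta=\kappa$ *exactly* for $y\in\mathcal Y$.

The final rates are neutral outside radius $2\rho$. Choosing first $\rho$ and then $\kappa$ small makes $R/n_i$ as close to its neutral value as we wish, and $R/n_i$ is uniformly Lipschitz. Set $g_{ii}=\frac12$. For each $i$, equation (1) is then a linear system for the numbers $x_jg_{ji}$ with $j\ne i$. Its matrix $(1-\mu)\mathbb I+u\mathbf 1\mathbf 1^{\mathsf T}$ is invertible because $\mu<1$. Solving it inside radius $2\rho$, and putting $g=\frac12$ outside, gives a Lipschitz rule with $\frac14\le g\le\frac34$.

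#### 3. The spectrum

Outside the wells $p\le1$, whereas $p=N^{4M}$ at some lattice points inside them. The stationary probability of being outside the wells is thus $O(N^{-3M})$.

Within distance $2h$ of a well center, the state determines $\Theta$ modulo $2\pi K$. For a fixed integer $l\neq0$, put $\psi_l=e^{il\Theta/K}$ there and $\psi_l=0$ elsewhere. A jump from inside a well changes $\Theta$ and $\theta$ by the same amount, which is $O(1/N)$. Taylor expansion gives

$$
\mathcal E(\psi_l)+\|(A-il\kappa/K)\psi_l\|\le\frac{Cl^2}{NK^2}.\tag{11}
$$

The states outside the wells contribute $O(N^{1-3M/2})$ to the left side, which is negligible since $K^2\le N^{M-2}$. Lemma 1(b) therefore applies to $\psi_1$, with $\omega=\kappa/K$ and $\Gamma=C/(NK^2)$.

Since $\mathbb E[A\psi_l]=0$, equation (11) also shows that $\mathbb E\psi_l\to0$. Hence $\Theta/K$ becomes uniform on the circle as $N\to\infty$. Up to $O(h)$, the concentration $x_1$ is a triangular wave in $\Theta/K$ if $M\ge4$, and a cosine if $M=3$. In both cases the amplitude is of order one.

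The fundamental of a triangular wave carries a fraction $96/\pi^4>0.98$ of its variance. After standardizing, $x_1$ is therefore $\operatorname{Re}(\alpha\psi_1)$, with $|\alpha|\le\sqrt2+o(1)$, plus a remainder of norm at most $0.15$. Its component at frequencies farther than $C\Gamma$ from $\pm\omega$ has norm at most $0.1|\alpha|+0.15<1/\sqrt2$. Thus $Q(x_1)\ge cNK$, which proves Theorem 3. ∎

## V. The Fermi process with many strategies

The rule in Theorem 3 was designed for the purpose. We now show that superlinear coherence also occurs for a standard rule and an ordinary payoff matrix.

**Theorem 4.** *Let $M\ge8$, $k=\lfloor M/4\rfloor-1$ and $0<u\le1/M$. For every large $N$ there is a payoff matrix, depending on $N$, for which the Fermi process has $Q_*\ge cN^{1+k/7}$.*

Together with (5), this shows that the best exponent for the Fermi process grows linearly in $M$. The theorem includes $u=1/M$, where offspring inherit nothing from their parents. The observable we construct is not a concentration. It is supported on a long-lived set of states, and we make no claim about the stationary probability of that set.

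### A. Long-lived phases

**Lemma 2.** *Let the total jump rate be $O(N)$, let $D$ be a set of states, and let $P\ge c$. Suppose that a phase $\vartheta$, defined modulo $P$ on $D$ and its neighbors, changes by $O(1/N)$ in any jump from $D$. Suppose also that $L\vartheta=\kappa+O(1/(NP))$ on $D$, for a constant $\kappa\ge\frac12$. Finally, suppose that from some state the process stays in $D$ until time $t$ with probability at least $\frac12e^{-\gamma t}$ for all $t$, where $\gamma\le N^{-3}P^{-4}$.*

*Then (3) has a solution with $\omega=2\pi\kappa/P$ and $\Gamma=C/(NP^2)$. In particular $Q_*\ge cNP$.*

*Proof.* By the Perron-Frobenius theorem, the generator killed on leaving $D$ has an eigenfunction $\zeta\ge0$ with eigenvalue in $[-\gamma,0]$. Extend $\zeta$ by zero and normalize it, so that $\mathcal E(\zeta)\le\gamma$. Let $E=e^{2\pi i\vartheta/P}$, extended by one where $\vartheta$ is undefined. For $\psi=\zeta E$,

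$$
L\psi(n)=\zeta(n)\,LE(n)+\sum_{n'}R(n,n')[\zeta(n')-\zeta(n)]E(n').
$$

The first term is $[i\omega+O(1/(NP^2))]\psi(n)$. The second has squared norm at most $CN\mathcal E(\zeta)\le C/(NP^2)^2$. ∎

Put $\epsilon=N^{-9/20}$. We call a path *quiet* if the martingale part of each $x_i$ varies by at most $\epsilon$ on each interval $[l,l+1]$, for integer $l$. Jumps have size $1/N$ and total rate $O(N)$. The exponential martingale inequality therefore bounds the probability of failure in one interval by $Ce^{-cN^{1/10}}$, from any state. When $P$ is polynomial in $N$, the last hypothesis of Lemma 2 holds as soon as quiet paths from some state remain in $D$.

A quiet path which starts within $O(\epsilon)$ of a fixed hyperbolic attracting equilibrium or cycle stays within $O(\epsilon)$ of it. This follows from Gronwall's inequality, applied over successive intervals on which the flow halves the distance.

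In particular, take a fixed game for which a standard rule has such a cycle. Lemma 2, applied to the asymptotic phase [17], gives $Q_*\ge cN$, with $c$ depending on the game. Rock-paper-scissors games supply such cycles for the linear Moran and local processes at small $u$ [2]. In those cases Theorem 1 is attained by a fixed matrix game.

### B. Ranked pairs of strategies

Any fitnesses $f_i=\sum_jc_{ij}x_j$ are produced by the payoffs $a_{ij}=[(N-1)c_{ij}+c_{ii}]/N$. We may therefore prescribe arbitrary affine functions of $x$.

Form $2k+2$ pairs of strategies $j\pm$, with

$$
f_{j\pm}=-jB\pm\ell_j(x),
$$

where the $\ell_j$ are affine. Give any remaining strategies the fitness $-(2k+3)B$.

We work in the limit $B\to\infty$ at fixed $N$. The limiting process is irreducible, so its stationary distribution is the limit of those at finite $B$. A solution of (3) thus persists at large finite $B$, with $\Gamma$ doubled.

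From (1), the exact drift of the Fermi process is

$$
2Lx_j=u-\mu x_j+(2-\mu)\,x_j\sum_ix_i\tanh\tfrac12(f_j-f_i).
$$

Write $m_j=x_{j+}+x_{j-}$, $s_j=x_{j+}-x_{j-}$ and $\Sigma_j=m_1+\dots+m_j$, and put $\beta=(2-\mu)/4$. At $B=\infty$,

$$
\begin{aligned}
L\Sigma_j&=ju+2\beta\Sigma_j(1-\Sigma_j)-\tfrac12\mu\Sigma_j,\\
Ls_j&=-a_js_j+\beta(m_j^2-s_j^2)\tanh\ell_j,
\end{aligned}\tag{12}
$$

where $a_j=\frac12\mu-2\beta(1-\Sigma_j-\Sigma_{j-1})$.

The first drift has a simple attracting zero in $(0,1]$, which increases strictly with $j$. This defines equilibrium values $m_j^*>0$. Since $Lm_j=u-a_jm_j$, we have $a_j^*=u/m_j^*>0$. On quiet paths started at these values, $m_j=m_j^*+O(\epsilon)$, whatever the $\ell_j$ may be. From now on $m_j$ and $a_j$ denote the equilibrium values.

### C. The pacemaker

For the first two pairs choose

$$
\ell_1=\frac{(a_1+\alpha)s_1-\nu s_2}{\beta m_1^2},\qquad\ell_2=\frac{(a_2+\alpha)s_2+\nu s_1}{\beta m_2^2}.
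$$

The drift of $(s_1,s_2)$ is odd, and has eigenvalues $\alpha\pm i\nu$ at the origin. At $\alpha=0$ its cubic terms are $-c_js_j^3+O(\nu|s|^3)$, with $c_j>0$. For small $\nu>0$ the Hopf bifurcation is therefore supercritical.

Fix such a $\nu$, and then a small $\alpha>0$. We obtain a nearly circular hyperbolic attracting cycle of period $T$, independent of $N$. Along it $s_1=s_{\max}w(t)$, where $w(0)=1$ is the only maximum in a period. By symmetry, $w(t+T/2)=-w(t)$.

The first two pairs form a Markov process of their own. Indeed, they outrank all other strategies, and $g_{ki}+g_{ik}=1$ makes the total rate of replacements among the others depend only on their total concentration. The rates of this four-dimensional process are $N$ times fixed smooth functions. Denote its drift by $b$, and the asymptotic phase of the cycle by $\vartheta_0$, so that $b\cdot\nabla\vartheta_0=1$.

For any smooth $G$, the equation $b\cdot\nabla\chi=G-\text{const}$ has a smooth solution near the cycle, for a suitable constant. To see this, take the asymptotic phase of the field $b/(C+G)$ with $C$ large, which is smooth [17], and subtract the multiple of $\vartheta_0$ that makes it single-valued.

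Expanding $L$ in powers of $1/N$ and solving this equation at each order, we obtain a phase $\vartheta=\vartheta_0+\sum_{l=1}^kN^{-l}\vartheta_l$, defined modulo $T$, with

$$
L\vartheta=\kappa+O(N^{-k-1}),\qquad\kappa=1+O(1/N).\tag{13}
$$

Here $\kappa$ does not depend on the state.

### D. Frequency division

Choose distinct odd primes $K_1,\dots,K_k$ in $[N^{1/7},2N^{1/7}]$. Appendix B builds, from two pairs of strategies, a divider which locks to the pacemaker with period $K_jT$. It defines a set of locked states with two properties:

- Quiet paths from a suitable initial state remain locked.
- On locked states and their neighbors, $\vartheta$ has a lift modulo $K_jT$. The lift is a function of the state, and has the same increments as $\vartheta$ in jumps from locked states.

The dividers do not disturb one another, since they are coupled only through the totals in (12). Let $D$ be the set on which the pacemaker is in a small fixed neighborhood of its cycle and all $k$ dividers are locked. By the Chinese remainder theorem, the lifts combine into a single phase modulo

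$$
P=TK_1\cdots K_k,
$$

which is of order $N^{k/7}$. By (13), Lemma 2 applies, and Theorem 4 follows. ∎

## VI. Conclusion and outlook

We have bounded the coherence of evolutionary cycles directly from the master equation, at a fixed positive mutation rate. With three strategies, no tuning of the payoffs under any of the four standard rules produces a line of relative width below $c/N$. This applies in particular along the Hopf lines of the three-strategy game in [5]. With $M\ge4$ strategies a population can also count its own oscillations. For Lipschitz rules with $u<1/M$ the optimal exponent then becomes $M/2$.

Our superlinear examples are tuned to the population size, so they do not conflict with the linear scaling of a fixed limit cycle. Several questions remain open. We do not know whether a payoff matrix can give superlinear coherence under the Moran, linear Moran or local process, or under the Fermi process with $4\le M\le7$. For the Fermi process, the exact exponent between Theorem 4 and (5) is unknown. Nor have we determined whether the logarithm in Theorem 3 is necessary.

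## Appendix A: Overlap of transition probabilities

We prove (9) by a coupling with a change of measure, a method familiar for diffusions [18].

Run $X$ from $n$, and let $Y_t=X_t+D_t$ with $D_0=n'-n$. The displacement $D_t$ is brought to zero by at most $\sqrt N$ prescribed jump vectors. These are applied at the events of an independent Poisson process of rate $2\sqrt N/\tau$. If $X$ makes $\delta N/4$ jumps, we abandon the coupling and let $Y$ continue with the true rates.

The total jump rate is at most $CN$. For a small enough constant $\tau$, the coupling therefore survives and gives $Y_\tau=X_\tau$ with probability $1-o(1)$.

While the coupling lasts, all concentrations of $X$ and $Y$ exceed $\delta/2$. By property 2, the intensity $I_e$ with which $Y$ makes the jump $e$ differs from the true rate $R_e(Y)\ge cN$ by $O(\sqrt N)$. Let $\mathcal H$ be the relative entropy of the law of $Y$ with respect to the true process started at $n'$. Girsanov's formula, with Jensen's inequality to discard the auxiliary variables, gives

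$$
\mathcal H\le\mathbb E\int_0^\tau\sum_e\Big[I_e\ln\frac{I_e}{R_e}-I_e+R_e\Big]dt\le\mathbb E\int_0^\tau\sum_e\frac{(I_e-R_e)^2}{R_e}\,dt\le C.
$$

If $\mathbb P_n(X_\tau\in S)\ge\frac12$, then $\mathbb P(Y_\tau\in S)\ge\frac14$. The entropy inequality now gives

$$
\tfrac14\ln\frac1{\mathbb P_{n'}(X_\tau\in S)}\le\mathcal H+\ln2,
$$

which is (9).

## Appendix B: The frequency divider

Let $K\in[N^{1/7},2N^{1/7}]$ be odd, and put $\delta=N^{-3/20}$. Then $\epsilon=\delta^3$ and $K\delta\to0$. We consider quiet paths only. On them, $\vartheta$ advances by the elapsed time up to $O(\epsilon)$ per unit interval, and $s_1/s_{\max}=w(\vartheta)+O(\epsilon)$. Differential equations with error terms are meant in integrated form, over intervals of length at most one.

### 1. Construction

The first pair is a switch. Let $\bar s$ be the positive zero of $-as+\beta(m^2-s^2)$ for this pair, and put $\sigma=s/\bar s$. When $\tanh\ell=\pm1$, equation (12) reads

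$$
\dot\sigma=\pm\Phi(\pm\sigma)+O(\epsilon).
$$

Here $\Phi$ is a fixed concave quadratic, positive on $[-1,1)$, with a simple zero at 1. For any $\ell$ the drift lies between these two values, so $|\sigma|\le1+O(\epsilon)$ is preserved.

The second pair is a slow register. Put $y=s/\delta$, and choose

$$
\ell=\frac{\delta}{\beta m^2}\Big[ay+\frac{\sigma-y}K\Big],
$$

where $a$ and $m$ belong to this pair. For $|y|\le2$, including the noise of size $\epsilon/\delta$,

$$
\dot y=(\sigma-y)/K+O(\delta^2).\tag{B1}
$$

We next define a reference motion. On $[0,KT/2)$ let $\sigma_0$ solve $\dot\sigma_0=-\Phi(-\sigma_0)$ with $\sigma_0(0)=1$, and extend it by $\sigma_0(t+KT/2)=-\sigma_0(t)$. The discontinuities are exponentially small in $K$.

Let $y_0$ be the periodic solution of $K\dot y_0=\sigma_0-y_0$, and put $\bar y=y_0(0)=-y_0(KT/2)$. As $K\to\infty$, both $\bar y$ and $\max|y_0|$ tend to $\tanh(T/4)<1$. Hence there are constants $p,t_0>0$ such that

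$$
K\dot y_0\le-p\quad\text{on }[t_0,KT/2).\tag{B2}
$$

Set $\eta=pT/4$, and let $\tau>0$ be a small constant, to be fixed below. Choose $G$ so large that $G[1-w(t)]\ge2\eta$ for $\tau\le|t|\le T/2$. The switch is given the input $\ell=Nz$, where

$$
z=\Big(\bar y+\frac{G-\eta}K\Big)\sigma-y-\frac GK\,\frac{s_1}{s_{\max}}.
$$

When $|z|\ge\eta/(4K)$, the hyperbolic tangent equals $\pm1$ up to an exponentially small error. Below, constants $C$ multiplying $\tau$ do not depend on $\tau$ or $G$.

### 2. Locking

Start within $O(1/N)$ of the point with equilibrium totals, the pacemaker on its cycle at phase zero, $\sigma=1$ and $y=\bar y$. We argue up to the first failure of

$$
|y-y_0(\vartheta)|\le\eta/(2K).\tag{B3}
$$

A single jump changes $y$ and $z$ by $o(1/K)$, so the usual continuity argument applies.

Suppose that a half-period begins at $\vartheta=0$ with $\sigma\ge1-C\tau$. We claim that $z\le-\eta/(2K)+O(\epsilon)$ until $\vartheta$ reaches $KT/2-\tau$. In proving this we may assume $z\le-\eta/(4K)$ at earlier times, so that the switch is being driven downwards.

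For $\vartheta\le\sqrt K$, equation (B3) gives

$$
z\le\Big(\bar y+\frac{G-\eta}K\Big)(\sigma-1)-\frac\eta{2K}+\frac{C_G\,\vartheta}K+O(\epsilon),
$$

where $C_G$ may depend on $G$. Also $\sigma\le1-c\min(\vartheta,1)+O(\epsilon)$. For large $K$ the first term outweighs $C_G\vartheta/K$, which proves the claim in this range.

For $\vartheta\ge\sqrt K$ we have $\sigma=-1+O(\epsilon)$, and so

$$
Kz\le-K[\bar y+y_0(\vartheta)]-G[1+w(\vartheta)]+\tfrac32\eta+O(K\epsilon).
$$

Both brackets are non-negative. If $KT/2-\vartheta\ge T/2$, then $K[\bar y+y_0]\ge2\eta$ by (B2). Otherwise $G[1+w(\vartheta)]\ge2\eta$, because $K$ is odd and hence $w(\vartheta)=-w(\vartheta-KT/2)$. This proves the claim.

During the remaining phase interval of length $\tau$, the switch moves by at most $C\tau$. The next half-period therefore starts with $\sigma\le-1+C\tau$, and the argument repeats with all signs reversed.

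Since the zero of $\Phi$ attracts exponentially, it follows that $|\sigma-\sigma_0(\vartheta)|\le C\tau$ throughout. For the same reason, the integral of this difference over any half-period is at most $C\tau+O(K\epsilon)$. Variation of constants in (B1) now gives

$$
|y-y_0(\vartheta)|\le\frac{C\tau+O(K\epsilon)}K+O(K\delta^2)=\frac{C\tau+o(1)}K.
$$

For small $\tau$ this is strictly stronger than (B3), which therefore never fails.

We call a state *locked* if there is a $t\equiv\vartheta\pmod T$ with

$$
|\sigma-\sigma_0(t)|+K|y-y_0(t)|\le C_2\tau.\tag{B4}
$$

We have shown that, for a constant $C_2$ independent of $\tau$, quiet paths remain locked.

### 3. Uniqueness of the lift

Consider two points of the curve $(\sigma_0,Ky_0)$ whose parameters are at distance at least $T$ modulo $KT$. We claim that they are separated by a positive constant, for all large $K$. If not, there is a sequence of such pairs with $K\to\infty$ and separation tending to zero. We pass to subsequences as needed.

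Suppose first that both parameters lie in the same half-period, which we may take to be $[0,KT/2)$. There $\sigma_0$ is a fixed strictly decreasing function, so both parameters must tend to infinity. Then (B2) separates the values of $Ky_0$ by at least $pT$, a contradiction.

Otherwise, write the parameters as $t$ and $t'+KT/2$, with $t,t'\in[0,KT/2)$. Then

$$
\sigma_0(t)+\sigma_0(t')\to0,\qquad K[y_0(t)+y_0(t')]\to0.
$$

By the first relation one of $t,t'$ stays bounded, and by symmetry we may assume it is $t$. The second relation forces $t'\to\infty$, and the first then forces $t\to0$. Using the second relation again, together with (B2), gives $KT/2-t'\to0$. The two parameters thus approach each other modulo $KT$, which is again a contradiction.

The reference curve does not depend on $\tau$. We may therefore fix $\tau$ so small that $t$ in (B4) is unique modulo $KT$, even when the tolerance is doubled. A jump changes $\sigma$, $Ky$ and $\vartheta$ by $o(1)$. Hence $t$ extends to the neighbors of locked states and has the same increments as $\vartheta$. This is the lift used in Sec. V D.
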